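# THE EXACT REGRET EXPONENT OF THE UNCONSTRAINED MINIMUM DISTANCE RULE FOR NORMAL MEANS WITH FINITELY MANY VALUES

Claude

*Autonomous unpublished manuscript*

Edelman (1988) estimated the distribution of $n$ normal means by a least squares fit to the empirical distribution function, and suggested that the resulting empirical Bayes rule has regret of order $1/n$. Suppose that the means take finitely many fixed values, each with frequency bounded away from zero; they may all be equal. It is shown that if the fit is unconstrained, the regret is
$$n^{-\gamma+o(1)},\qquad \gamma=\frac{2+\sqrt7}{6}=0.7742\ldots .$$
The squared Hellinger risk of the fitted density has the same exponent. The cause is a rare outlying atom in the fit, whose position is shown to exceed $\sqrt{s\log n}$ with probability $n^{-s/6+o(1)}$ for $0<s<3/2$. If the fit is confined to a fixed compact interval containing these means, the regret is $O(1/n)$.

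*Key words and phrases.* Compound decision theory, empirical Bayes estimation, minimum distance, lower bounds.

## 1. Introduction

Edelman (1988) introduced a simple empirical Bayes rule and left its rate of convergence open:

> Let $X_1,\dots,X_n$ be independent normal variables with means $\theta_1,\dots,\theta_n$ and variance 1, and let $E_n$ and $G_n$ be the empirical distributions of the observations and of the means. Let $\tilde\theta\in\mathbb R^n$ minimize $\int\{n^{-1}\sum_j\Phi(x-\tilde\theta_j)-E_n(x)\}^2dx$, and let $\tilde G_n$ be its empirical distribution. Write $\tilde t_n$ and $t_n^*$ for the posterior means under $\tilde G_n$ and $G_n$, and put $R(t;G_n)=n^{-1}\sum_jE\{t(X_j)-\theta_j\}^2$. Is the regret $R(\tilde t_n;G_n)-R(t_n^*;G_n)$ of order $1/n$?

He proved that the fitted density and its derivatives have integrated squared error within logarithmic factors of $1/n$. He also proved that the regret tends to 0 when both the means and the fit are confined to a fixed interval. From a pointwise bound and from simulations he suggested the rate $1/n$, and he extended the suggestion to means of bounded variance, for which no such interval is available.

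Later results make this rate look correct up to small factors. The minimax regret over priors on a fixed interval has order $n^{-1}(\log n/\log\log n)^2$ [Polyanskiy and Wu (2021), Chen and Wu (2026)]. For subgaussian priors, the unconstrained maximum likelihood rule has regret on a new observation within logarithmic factors of $1/n$ [Jiang and Zhang (2009), Chen and Wu (2026)]. For finitely supported priors, its constrained version attains parametric rates [Zhang and Volgushev (2026)]. For two mixing distributions on a fixed interval, total variation controls Hellinger distance with exponent $1-o(1)$ [Jung and Gao (2026)]. Jana, Polyanskiy and Wu (2022) proved a class of minimum distance rules optimal in the Poisson model, but noted that distances between distribution functions lie outside their theory. Polynomial losses are known for heavy-tailed priors [Shen and Wu (2022), Chen and Wu (2026)].

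It will be shown here that the unconstrained rule loses a power of $n$ in the easiest problems, including that of equal means, and the power will be found exactly. With probability about $e^{-a^2/6}$, the fit places mass about $n^{-1/2}e^{-a^2/6}$ at distance $a$ from the true means, and this mass attracts all sufficiently large observations. Section 2 gives matching lower and upper bounds for the probability. Section 3 derives the exponent $\gamma$ and shows that a fixed constraint removes the loss.

## 2. Some theorems on outlying atoms

The following is assumed throughout.

**(A)** *The means take values in a fixed set $c_1<\dots<c_k$, $k\ge1$, and the proportion $\pi_l$ equal to $c_l$ is at least a fixed $\pi_0>0$.*

Any measurable choice of the minimizer $\tilde\theta$ may be used. By translation, take $c_k=0$, and fix an integer $M\ge1+|c_1|$. Constants and $o(1)$ terms are uniform under (A), and $n$ is large. Put
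$$\ell=\log n,\qquad A=5\sqrt\ell,\qquad \sigma(t)=e^{-t^2/6},\qquad Q(t)=\prod_l(t-c_l)^2 .$$
**The notation $x\lesssim y$ means $x\le e^{C\sqrt\ell}y$**, and $O_*(y)$ denotes a quantity of absolute value $\lesssim y$. Such factors are $n^{o(1)}$. They absorb powers of $\ell$, as well as bounded shifts in the argument of a Gaussian function on an interval $[-CA,CA]$. The norm of $L^2(\mathbb R)$ is written $\|\cdot\|$.

Let $F_G=\int\Phi(\cdot-\theta)\,dG(\theta)$, with density $f_G$, and set
$$\Delta_G=\sqrt n(F_G-F_{G_n}),\qquad b_n=\sqrt n(E_n-F_{G_n}).$$
Thus $\tilde G_n$ minimizes $\|\Delta_G-b_n\|$ among distributions with $n$ atoms of equal weight. Let $\nu_G$ be the restriction of $\sqrt n\,G$ to $\{|\theta|>M\}$. A tilde marks quantities computed from $\tilde G_n$.

By Komlós, Major and Tusnády (1975), a uniform empirical process of sample size $m$ can be coupled to a Brownian bridge with uniform error at most $(C\log m+x)/\sqrt m$, except with probability $Ce^{-cx}$. Applied to each group of equal means, this gives independent bridges $B_l$ and a process
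$$b(x)=\sum_l\sqrt{\pi_l}\,B_l(\Phi(x-c_l)).$$
Let $\Omega_0$ be the event that $|b(x)|\le\ell\sum_le^{-(x-c_l)^2/4}$ for all $x$. Let $\Omega$ be the event that, in addition, $\max|X_i|\le3\sqrt\ell$ and $\sup|b_n-b|\le C\ell/\sqrt n$. The variable $\sup_xe^{x^2/4}|B_l(\Phi(x))|$ is finite by the law of the iterated logarithm, and so has Gaussian tails. Hence $P(\Omega^c)=O(n^{-3})$, and on $\Omega$
$$\|b_n-b\|_1+\|b_n-b\|\lesssim n^{-1/2}.\tag{1}$$

Define the entire functions
$$Z(t)=-\int b(x)\Phi(x-t)\,dx,\qquad K(t)=\int\Phi(-x)\Phi(x-t)\,dx .$$
Then $K'(t)=-\Phi(-t/\sqrt2)$, $K''(t)=e^{-t^2/4}/(2\sqrt\pi)$ and $K(t)-K(-t)=-t$. The analogue of the gradient function of Lindsay (1983) is
$$U_G(t)=\int(\Delta_G-b)(x)\Phi(x-t)\,dx=Z(t)-\sqrt n\int K(t-\theta)\,d(G-G_n)(\theta).\tag{2}$$
The convolution of $e^{-x^2/4}$ with $\phi$ is a multiple of $\sigma$. Hence on $\Omega_0$, for $|t|,|y|\le4A$,
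$$|Z(t)|\lesssim\sigma(t^+),\qquad |Z'(t+iy)|+|Z''(t+iy)|\lesssim\sigma(t)e^{y^2/2}.\tag{3}$$

Write $B_l(v)=W_l(v)-vW_l(1)$ with independent Wiener processes $W_l$, and put $Y_l(z)=\int\phi(z-x)\,dW_l(\Phi(x))$. Then
$$Z''(z)=\sum_l\sqrt{\pi_l}\{Y_l(z-c_l)-W_l(1)K''(z-c_l)\},\qquad EY_l(z)Y_l(w)=\frac{e^{-(z^2+w^2-zw)/3}}{2\pi\sqrt3}.\tag{4}$$
In particular, $Y_l/\sigma$ is a smooth stationary process on the real line.

The reproducing kernel space of $Y_l$ is $\{\phi*(h\phi):h\in L^2(\phi)\}$. By (4) it is also $e^{-z^2/3}$ times the real Fock space with kernel $e^{zw/3}$, whose squared norm is a multiple of $\int|f(z)|^2e^{-|z|^2/3}$ [Bargmann (1961)]. Suppose that $\psi$ is entire and real on $\mathbb R$, with $\psi(+\infty)=\psi'(\pm\infty)=0$. If $\psi''=\phi*(h\phi)$, then $\int h\phi=0$, and shifting $B_k\circ\Phi$ by $\pi_k^{-1/2}\int_{-\infty}^xh\phi$ shifts $Z$ by $\psi$. The Cameron–Martin norm of $\psi$ for the process $Z$ therefore satisfies
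$$|\psi|_H^2\le C\iint|\psi''(t+iy)|^2e^{t^2/3-y^2}\,dt\,dy.\tag{5}$$

The first lemma uses a moment argument familiar from finite mixtures [see Wu and Yang (2020)].

**LEMMA 1.** *Let $G$ be supported on $[-A,A]$, with $\|\Delta_G\|\lesssim1$. Then $\nu_G(\mathbb R)\lesssim1$, and for smooth $f$,*
$$\sqrt n\int f\,d(G-G_n)=\int f\,d\nu_G+O_*(\|f\|_{C^{2k}[-M,M]}).$$

**PROOF.** For $|x|>2A$, $|\Delta_G(x)|\le\sqrt n\,\Phi(A-|x|)$, which is negligible. Integration by parts and Schwarz's inequality show that the moments of $\sqrt n(F_G-F_{G_n})$ up to order $2k$ are $O_*(1)$. The same then holds for $\sqrt n(G-G_n)$, and so $\sqrt n\int Q\,dG\lesssim1$. Since $Q\ge1$ off $[-M,M]$, the first assertion follows.

Let $p$, of degree less than $2k$, match $f$ and $f'$ at the $c_l$. Up to a constant times the stated norm, $Q$ bounds $|f-p|$ on $[-M,M]$ and bounds $|p|$ elsewhere. Now write $\int f\,d(G-G_n)=\int p\,d(G-G_n)+\int(f-p)\,dG$. □

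**LEMMA 2.** *Suppose that $\Omega_0$ holds, $G$ is as in Lemma 1 and $\eta\ge0$.*

(a) *If $U_G\ge-\eta$ on $[0,A]$, then for $0\le t\le A$,*
$$\int_{\theta>M}e^{-\{(t-\theta)^+\}^2/4}\,d\nu_G(\theta)\lesssim\sigma(t)+\eta .$$

(b) *If the largest support point $\tau$ of $G$ exceeds $M$ and $U_G'(\tau)\le\eta$, then $-U_G(\tau)\lesssim\sigma(\tau)+\eta$.*

**PROOF.** By (2), (3) and Lemma 1, for $0\le t\le A$ and $j=0,1$,
$$U_G^{(j)}(t)=-\int_{\theta>M}K^{(j)}(t-\theta)\,d\nu_G(\theta)+O_*(\sigma(t)).\tag{6}$$
For (a), use $K(v)\gtrsim e^{-(v^+)^2/4}$ for $v\le2A$. For (b), use $K(v)\le-CK'(v)$ for $v\ge0$. □

**LEMMA 3.** *The bound $\max|\tilde\theta_j|\le\max|X_i|+\sqrt{2\ell}$ always holds. On $\Omega$, Lemma 1 applies to $\tilde G_n$, and each atom $\theta$ of $\tilde G_n$ satisfies*
$$|\tilde U'(\theta)|+\tilde U(\theta)-\min_{[-A,A]}\tilde U\lesssim n^{-1/2}.\tag{7}$$
*If also $\tilde\tau=\max\tilde\theta_j>M$, then $-\min_{[-A,A]}\tilde U\lesssim\sigma(\tilde\tau)+n^{-1/2}$. Finally, on $\Omega$,*
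$$\tilde\nu\{|\theta|\ge x\}\lesssim\sigma(x)+n^{-1/2},\qquad x\ge M.\tag{8}$$

**PROOF.** Let $V$ be defined like $\tilde U$, with $b_n$ in place of $b$. Moving one atom from $\theta$ to $t$ cannot improve the fit, so
$$V(t)-V(\theta)\ge-\frac{\|\Phi(\cdot-t)-\Phi(\cdot-\theta)\|^2}{2\sqrt n}\ge-\frac{(t-\theta)^2}{2\sqrt n}.$$
Hence $V'(\theta)=0$. At the largest atom this reads
$$\frac1n\sum_i\Phi(X_i-\tilde\tau)=\int\Phi\Big(\frac{\theta-\tilde\tau}{\sqrt2}\Big)d\tilde G_n(\theta)\ge\frac1{2n},$$
so $\tilde\tau\le\max X_i+\sqrt{2\ell}$. Next, $\|\tilde\Delta\|\le2\|b_n\|$, and (7) follows from (1). Lemma 2(b) gives the bound on the minimum. Lemma 2(a) with $t=x\le\tilde\tau$ then gives the right tail in (8).

The left side is handled by reflection, which replaces $U_G(t)$ by $U_G(-t)-U_G(-\infty)$. This is permitted because (3) and Lemmas 1 and 2 use only $|c_l|\le M-1$, and not $c_k=0$. □

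The first theorem constructs the outlying mass.

**THEOREM 1.** *Assume* (A). *Fix $0<s<3/2$, and put $a=\sqrt{s\ell}$ and $a_1=(1-\ell^{-1/10})a$. With probability at least $n^{-s/6-o(1)}$, $\Omega$ holds and*
$$\tilde G_n[a_1,\infty)\ge n^{-1/2-s/6-o(1)}.$$

**PROOF.** Put $\varepsilon=\ell^{-1/10}$, $a_2=(1+\varepsilon)a$, $Q_1=\min(1,Q)$ and
$$J(t)=\int_t^\infty(v-t)\sigma(v)\,dv .$$
For $t\ge0$, $J(t)$ lies between constant multiples of $\sigma(t)/(1+t)^2$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the functions $\Phi(\cdot-c_l)-\Phi$ and $\phi(\cdot-c_l)$, and set
$$T(t)=\int(\Pi b-b)(x)\Phi(x-t)\,dx .$$
Then $T(c_l)=T(0)$ and $T'(c_l)=0$. The difference $T-Z$ is a combination of the functions $K(t-c_l)-K(t)$ and $K'(t-c_l)$. Its coefficients are fixed linear functions of the numbers $Z(c_l)-Z(0)$ and $Z'(c_l)$.

*A symmetric event.* Let $\mathcal C$ be the set of paths $Z$ for which
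$$|Z''(t)|\le\lambda\log(2+|t|)\sum_l\sigma(t-c_l)\quad(t\in\mathbb R),\qquad |T(0)|\le J(a_2).$$
By (4) and stationarity, the first condition has probability at least $1/2$ for a large constant $\lambda$. The second has probability at least $cJ(a_2)$, since $T(0)$ is centered normal with bounded variance. Under a centered Gaussian law, a symmetric slab and a symmetric convex set are nonnegatively correlated [Khatri (1967), Šidák (1967)]. Thus $P(Z\in\mathcal C)\ge cJ(a_2)$.

Since all $c_l\le0$, integration shows that on $\mathcal C$
$$|T-T(0)|\le CQ_1\ \text{ on }\mathbb R,\qquad |T(t)|\le C\log(2+t)J(t)\ \text{ for }t\ge0.\tag{9}$$

*A shift.* Let $\zeta(v)=(1-v^2/a^2)e^{-v^2/a^2}$ and
$$\psi_1(t)=\int_t^\infty(v-t)\zeta(v)\sigma(v)\,dv-K(t)\int_{\mathbb R}\zeta\sigma-e^{-t^2/4}p_1(t).$$
Here $p_1$ has degree less than $2k$ and is chosen so that $\psi_1=\psi_1'=0$ at each $c_l$. Its coefficients are bounded, and $|\psi_1|\le CQ_1$. Since $|\zeta'|\le C/a$,
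$$\psi_1(t)=\{\zeta(t)+O(1/a)+O(e^{-t^2/20})\}J(t),\qquad t\ge0.$$

Let $p_2$, of degree less than $2k$, match $e^{t^2/5}$ and its derivative at the $c_l$, and put $\chi=1-e^{-t^2/5}p_2$. The even derivatives of $e^{t^2/5}$ are positive, and $\chi\to1$ at $\pm\infty$. The remainder formula for interpolation therefore gives $cQ_1\le\chi\le CQ_1$. Set
$$\psi=\ell^{1/5}(\psi_1-\Lambda\chi K').$$
Choose first a large constant $t_0$ and then a large constant $\Lambda$. Since $K'<0$,
$$\psi\ge\ell^{1/5}Q_1\ \text{ on }(-\infty,t_0],\qquad \psi\ge c\ell^{1/10}J\ \text{ on }[t_0,a_1],\qquad \psi(a_2)\le-c\ell^{1/10}J(a_2).$$
Also $|\psi|\le C\ell^{1/5}J$ on $[0,\infty)$.

The function $\psi$ satisfies the boundary conditions for (5). In $\ell^{-1/5}\psi''$, the term $\zeta\sigma$ contributes $O(a)$ to the integral in (5). Every other term is bounded by a polynomial times $e^{-\kappa(t^2-y^2)}$ with $\kappa\in\{1/5,1/4,9/20\}$, and contributes $O(1)$. Hence $|\psi|_H^2=O(\ell^{9/10})$. The Cameron–Martin formula and the symmetry of $\mathcal C$ give
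$$P(Z\in\psi+\mathcal C)\ge e^{-|\psi|_H^2/2}P(Z\in\mathcal C)\ge n^{-s/6-o(1)}.$$

Adding $\psi$ to $Z$ adds $\psi$ to $T$, because $\psi=\psi'=0$ at the $c_l$. By (9), when $Z\in\psi+\mathcal C$,
$$\begin{gathered}T\ge T(0)\ \text{ on }(-\infty,a_1],\qquad T(a_2)\le T(0)-J(a_2),\\ |T-T(0)|\lesssim\sigma(a_1)\ \text{ on }[a_1,A].\end{gathered}\tag{10}$$

*The fit on this event.* Suppose that $\Omega$ holds as well. Write $\Pi b=\sum_l\{\alpha_l\Phi(\cdot-c_l)+\beta_l\phi(\cdot-c_l)\}$, where $\sum\alpha_l=0$ and all coefficients are $O_*(1)$. Place $n\pi_l+\sqrt n\alpha_l$ atoms at $c_l-\beta_l/(\pi_l\sqrt n)$, rounding the counts so that they sum to $n$. The resulting competitor $G$ has $\|\Delta_G-\Pi b\|\lesssim n^{-1/2}$.

By minimality and (1), $\|\tilde\Delta-b\|^2-\|\Pi b-b\|^2\lesssim n^{-1/2}$. Expanding the square gives
$$\|\tilde\Delta-\Pi b\|^2+2\sqrt n\int\{T-T(0)\}\,d\tilde G_n\lesssim n^{-1/2}.$$
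So, by (10),
$$\|\tilde\Delta-\Pi b\|^2\lesssim\sigma(a_1)\,\tilde\nu[a_1,\infty)+n^{-1/2}.$$

Since $\tilde\Delta$ and $\Pi b$ are negligible outside $[-2A,2A]$,
$$\sup|\tilde U-T|\le\|\tilde\Delta-\Pi b\|_1\lesssim\|\tilde\Delta-\Pi b\|+n^{-1}.$$
By Lemma 1, $\tilde G_n$ has an atom $\theta$ in $[-M,M]$. From (10) and (7),
$$J(a_2)\le T(\theta)-T(a_2)\lesssim\|\tilde\Delta-\Pi b\|+n^{-1/2}.$$
Consequently
$$\sigma(a_2)^2\lesssim\sigma(a_1)\,\tilde\nu[a_1,\infty)+n^{-1/2}.$$
The left side is $n^{-s/3-o(1)}$ and $s<3/2$, so $\tilde\nu[a_1,\infty)\ge n^{-s/6-o(1)}$. □

The matching upper bound must allow for any arrangement of atoms between the true means and the outlying one. It uses a covering estimate of a classical kind [compare Wongkew (1993), Yomdin and Comte (2004) and Lotz (2015)]. A proof is included because the dependence on dimension matters.

**LEMMA 4.** *Let $\Sigma$ be the image of $\mathbb R^m$ under a polynomial map of degree at most $d$ into $\mathbb R^D$, where $m<D$, and let $0<r\le r'$. The points of a cube of side $r'$ that lie within distance $r$ of $\Sigma$ can be covered by $(Cd)^D(r'/r)^m$ cubes of side $r$.*

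**PROOF.** Every projection of $\Sigma$ onto $m+1$ coordinates is Lebesgue null. So a grid of mesh $r$ can be placed with no grid flat of codimension greater than $m$ meeting $\Sigma$.

In each closed cell meeting $\Sigma$, take a face of least dimension that meets $\Sigma$. Its relative boundary misses $\Sigma$. Hence some connected component of the preimage of its flat is mapped into its relative interior. A real algebraic set in $\mathbb R^m$ defined in degree at most $d$ has at most $d(2d-1)^{m-1}$ components [Milnor (1964)].

At most $C^D(r'/r)^m$ flats are involved, and each face belongs to at most $2^D$ cells. Including the neighboring cells costs a factor $3^D$. □

**THEOREM 2.** *Assume* (A). *Uniformly for $0\le a\le\sqrt{3\ell/2}$,*
$$P(\max_j|\tilde\theta_j|\ge a)\le n^{o(1)}e^{-a^2/6}.$$

**PROOF.** By reflection and translation it suffices to treat $\tilde\tau=\max\tilde\theta_j$. One may assume $a>2M$. Put $\delta=\sigma(a)$, so that $\delta\ge n^{-1/4}$.

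*Step 1. Reduction to a Gaussian problem.* Let $G^*$ minimize $\|\Delta_G-b\|$ over all distributions on $[-A,A]$. Write $U=U_{G^*}$, $\nu=\nu_{G^*}$ and $u=\min_{[-A,A]}U$. The first-order conditions say that $U=u$ on the support of $G^*$. On $\Omega_0$, $\|\Delta_{G^*}\|\le2\|b\|\lesssim1$.

Let $G^\circ$ solve the same problem with $b_n$ in place of $b$. Some distribution on $[-A,A]$ with $n$ equal atoms is uniformly within $1/n$ of $G^\circ$. The properties of projection onto a convex set therefore give, on $\Omega$,
$$\|\tilde\Delta-\Delta_{G^\circ}\|^2\le\|\tilde\Delta-b_n\|^2-\|\Delta_{G^\circ}-b_n\|^2\lesssim n^{-1/2},\qquad \|\Delta_{G^\circ}-\Delta_{G^*}\|\le\|b_n-b\|.$$
Hence $\sup|\tilde U-U|\lesssim n^{-1/4}\le\delta$.

If $\tilde\tau\ge a$, Lemma 3 gives $-u\lesssim\delta$, while (6) gives $u\le U(a)\lesssim\delta$. It remains to bound the probability of
$$\mathcal E=\Omega_0\cap\{|u|\le e^{C_0\sqrt\ell}\delta\}$$
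for a fixed $C_0$. This event depends only on $Z$.

*Step 2. The number of atoms.* It will be shown that $G^*$ has $O(\ell^{9/10})$ support points, except with probability $O(n^{-3})$. The use of Jensen's formula to count atoms follows Polyanskiy and Wu (2020).

Let $[\tau_-,\tau_+]$ be the smallest interval containing $[-M,M]$ and the support of $G^*$. Let $\bar\sigma(t)$ be the value of $\sigma$ at the point of this interval nearest to $t$. On $\Omega_0$,
$$\int_{\theta>M}e^{-(t-\theta)^2/4}\,d\nu(\theta)\lesssim\bar\sigma(t).$$
There is nothing to prove unless $\tau_+>M$. In that case $U'(\tau_+)\le0$, so $-u\lesssim\sigma(\tau_+)$ by Lemma 2(b), and Lemma 2(a) gives the bound on $[0,\tau_+]$. Beyond $\tau_+$ the integral decreases, and for $t<0$ it is $\lesssim e^{-t^2/4}$.

The same bound holds for the integral over $\theta<-M$. Lemma 1 now yields
$$|U''(t+iy)-Z''(t+iy)|\lesssim\bar\sigma(t)e^{y^2/4},\qquad |t|,|y|\le2A.\tag{11}$$

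Put $\rho=\ell^{2/5}$ and fix a real $x$. By (4), the process $f(z)=Y_k(x+z)e^{x^2/6+xz/3+z^2/3}$ has covariance proportional to $e^{zw/3}$. The variables $V(y)=e^{-y^2/6}\operatorname{Re}f(iy)$ thus have covariance proportional to
$$e^{-(y-y')^2/6}+e^{-(y+y')^2/6}.$$
At the points $y=\rho,\rho+4,\dots$ of $[\rho,2\rho]$, this matrix is diagonally dominant, with eigenvalues bounded away from 0.

Condition on $W_l$ for $l<k$. Suppose that $|W_k(1)|\le\ell$ and that $|Z''(x+iy)|\le\sigma(x)e^{y^2/3}$ at all these points. Then each $V(y)$ lies in a specified interval of length $Ce^{-\rho^2/6}$. This has probability at most $e^{-c\rho^3}$, and $\rho^3=\ell^{6/5}$. So, except with probability $O(n^{-3})$, every $x\in\rho\mathbb Z\cap[-A,A]$ has a $y\in[\rho,2\rho]$ with
$$|Z''(x+iy)|>\sigma(x)e^{y^2/3}.$$

For such an $x$ in $[\tau_-,\tau_+]$, let $g(z)=U''(x+z)e^{xz/3}/\sigma(x)$. By (11), $|g(iy)|\ge1$. By (3) and (11), on $|z|\le8\rho$,
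$$\log|g(z)|\le\begin{cases}C\rho^2,&\text{if }x\text{ is at least }8\rho\text{ from both }\tau_\pm,\\ C\rho\sqrt\ell,&\text{otherwise.}\end{cases}$$
Jensen's formula on the disc of radius $6\rho$ about $iy$ bounds the number of zeros of $g$ in $[-\rho,\rho]$ by a multiple of the same quantities.

There are $O(\sqrt\ell/\rho)$ points $x$ of the first kind and $O(1)$ of the second. Thus $U''$ has $O(\rho\sqrt\ell)$ zeros in $[\tau_-,\tau_+]$. Rolle's theorem, applied to $U-u$, proves the assertion.

*Step 3. A finite-dimensional section.* Denote the atoms of $G^*$ by $\tau_1<\dots<\tau_m$. Put $N=\lceil\ell^{19/20}\rceil$ and $\kappa=1/6+1/\ell$. The letter $L$ denotes factors $\ell^{O(N)}$, which are $n^{o(1)}$ and may change from line to line.

Let $\mathcal H$ be the span of $K'$ and the functions $t^ie^{-\kappa t^2}$, $0\le i<N$. It has dimension $N+1$, and by (5) each of these functions has $|\cdot|_H\le L$. Write $Z=Z_0+\xi$, where $\xi$ is a standard Gaussian vector in the Euclidean space $(\mathcal H,|\cdot|_H)$ and is independent of $Z_0$.

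Fix $Z_0$, and let $\mathcal X$ be the set of $\xi\in[-\ell,\ell]^{N+1}$ for which $\mathcal E$ holds and $2m\le N$. The restrictions to the cube and to $2m\le N$ discard total probability $O(n^{-3})$. Since the density of $\xi$ is at most 1, it suffices to prove
$$\operatorname{vol}(\mathcal X)\le L\delta.\tag{12}$$
If $\mathcal X$ is nonempty, fix $\xi_1\in\mathcal X$ and put $Z_1=Z_0+\xi_1$.

*Step 4. Three algebraic sets.* For $h=0,1,2$, a set $\Sigma_h\subset\mathcal H$ will be constructed which depends only on $Z_0$ and $\xi_1$. It is a union of at most $2N$ polynomial images of $\mathbb R^{N-h}$, of degree $O(\ell^2)$, and has the following property. If $\xi\in\mathcal X$, $j+h\le m$, $\tau_{j+h}<A$, and all atoms after $\tau_j$ exceed $M$, then
$$\operatorname{dist}(\xi,\Sigma_h)\le L\,\frac{\delta+\nu(\tau_j,\infty)}{\sigma(\tau_{j+h}^+)}.\tag{13}$$

Let $\omega(t)=\prod_{i\le j+h}(t-\tau_i)^2$, with the first exponent reduced to 1 if $\tau_1=-A$. Then $U-u$ is divisible by $\omega$. Let $I_\omega f$ be the polynomial of degree less than $\deg\omega$ that interpolates $f$ at the zeros of $\omega$, with multiplicity. By Newton's formula and Cauchy's estimates, its coefficients are at most $L\sup|f|$, the supremum being over the complex unit neighborhood of $[\tau_1,\tau_{j+h}]$. No separation of the atoms is needed.

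Choose an atom $\tau_*\in[-M,M]$, and form $G'$ by moving to $\tau_*$ all the mass beyond $\tau_j$. Then
$$\Theta(t):=U_{G'}(t)-\{U(t)-u\}=u+\int_{\theta>\tau_j}\{K(t-\theta)-K(t-\tau_*)\}\,d\nu .$$
Put $\eta=\delta+\nu(\tau_j,\infty)$ and $\beta_0=\Theta(-\infty)$, so that $|\beta_0|\lesssim\eta$. The identity $K(t)-K(-t)=-t$ gives
$$\Theta_1(z):=\Theta(z)+\beta_0K'(z)=-\beta_0K'(-z)+\int_{\theta>\tau_j}\{K(\theta-z)-K(\tau_*-z)\}\,d\nu .$$
On the neighborhood just described, $|\Theta_1(z)|\lesssim\eta$. When $\operatorname{Re}z\le0$, there is the stronger bound $|\Theta_1(z)|\lesssim\eta e^{-(\operatorname{Re}z)^2/4}$. Consequently
$$\psi=e^{-\kappa t^2}I_\omega(e^{\kappa z^2}\Theta_1)-\beta_0K'$$
belongs to $\mathcal H$ and has $|\psi|_H\le L\eta/\sigma(\tau_{j+h}^+)$. Moreover, $U_{G'}-\psi$ is divisible by $\omega$.

Write $\xi-\xi_1-\psi=\beta K'+e^{-\kappa t^2}p$. Evaluation at $-\infty$ shows that $|\beta|\lesssim1$. By (2), the divisibility means that
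$$p=I_\omega\Big[e^{\kappa z^2}\Big\{\sqrt n\int K(z-\theta)\,d(G'-G_n)-Z_1(z)-\beta K'(z)\Big\}\Big]+\omega p_0,\tag{14}$$
where $\deg p_0<N-\deg\omega$.

The functions $e^{\kappa z^2}K(z-\theta)$, $e^{\kappa z^2}Z_1(z)$ and $e^{\kappa z^2}K'(z)$ are bounded by $n^C$ for $|z|,|\theta|\le4A$. Replace them in (14) by their Taylor polynomials of degree $\lceil\ell^2\rceil$ in each variable. This changes the coefficients of $p$ by at most $Ln^C2^{-\ell^2}$, which is negligible.

On polynomials, $I_\omega$ is the remainder on division by $\omega$. After the replacement, therefore, $\xi_1+\beta K'+e^{-\kappa t^2}p$ is a polynomial function, of degree $O(\ell^2)$, of the following parameters: $\beta$, the $j+h$ nodes, the $j-1$ free weights of $G'$, and the coefficients of $p_0$. Their number is
$$1+(j+h)+(j-1)+(N-2j-2h)=N-h.$$
If $\tau_1=-A$, there is one free node fewer and one coefficient more. Let $\Sigma_h$ be the union of the images of these maps, over $j$ and both cases. This proves (13).

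*Step 5. Choice of scales.* For $0\le x\le1$, define
$$e(x)=\max_{x\le t\le1}\Big\{\frac{t^2}6-\frac{(t-x)^2}4\Big\},\qquad \bar e(x)=e(x)-\frac{x^2}6 .$$
The function $e$ is nondecreasing, and $x^2/6\le e(x)\le\min(x^2/2,1/6)$. The choices $t=1$ and $t=2x$ give
$$12e(x)\ge2-3(1-x)^2,\qquad 12e(x)\ge5x^2\ \text{ if }x\le\tfrac12.\tag{15}$$
On $\mathcal E$, Lemma 2(a) gives $\delta+\nu[xa,\infty)\lesssim e^{-a^2e(x)}$ whenever $xa>M$.

Let $\tau_j$ be the last atom not exceeding $3a/5$. Put $x=\tau_j^+/a$ and $y=\min(1,\tau_{j+1}/a)$, with $y=1$ if $j=m$. Thus $0\le x\le3/5\le y\le1$. Set
$$\alpha_0=e(y)-\frac{x^2}6,\qquad \alpha_1=\max\{\bar e(x),\bar e(y)\},\qquad \alpha_2=\Big\{e(x)-\frac{y^2}6\Big\}^+ ,$$
and $r_h=\min(1,Le^{-a^2\alpha_h})$. Then $\delta\le r_0\le r_1\le r_2\le1$, and
$$\operatorname{dist}(\xi,\Sigma_h)\le r_h\quad\text{whenever }r_h<1.\tag{16}$$
To see this, apply (13) with index pair $(j,0)$ for $\alpha_0$, with $(j-1,1)$ or $(j,1)$ for $\alpha_1$, and with $(j-1,2)$ for $\alpha_2$. A pair can be unavailable only if $\tau_j\le M$ or $y=1$. The exponent it would supply is then $O(a^{-2})$, and the corresponding radius is 1.

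The essential inequality is
$$S:=12(\alpha_0+\alpha_1+\alpha_2)-2\ge0.\tag{17}$$
Let $\Gamma(v)=(1-v)(5v-1)$, so that $12\bar e\ge\Gamma$ by (15). Then $S$ is at least each of
$$\begin{aligned}S_1&=4(1-y)(2y-1)-2x^2,\\ S_2&=12e(x)-4x^2-3(1-y)^2,\\ S_3&=\Gamma(x)+\Gamma(y)+\max\{\Gamma(x),\Gamma(y)\}-2 .\end{aligned}$$
The following cases cover the rectangle and prove (17).

| Range of $x$ | Range of $y$ | Bound |
|---|---|---|
| $[0,\,1/2]$ | $[5/7,\,1]$ | $S_1+2S_2\ge(1-y)(14y-10)\ge0$ |
| $[0,\,2/5]$ | $[3/5,\,5/7]$ | $S_1\ge0.32-0.32=0$ |
| $[2/5,\,3/5]$ | $[3/5,\,5/7]$ | $S_3\ge0.6+72/49-2>0$ |
| $[1/2,\,3/5]$ | $[5/7,\,0.84]$ | $S_3\ge1.5+0.512-2>0$ |
| $[1/2,\,3/5]$ | $[0.84,\,1]$ | $S_2\ge6x-1-7x^2-0.0768>0$ |

Thus $r_0r_1r_2\le L\delta$. Round the radii up to powers of 2. This leaves $O(\ell^3)$ possible triples, which are treated separately.

For a given triple, cover $[-\ell,\ell]^{N+1}$ by $L$ unit cubes. Apply Lemma 4 successively to $\Sigma_2$, $\Sigma_1$ and $\Sigma_0$, omitting any step with $r_h=1$. The points satisfying (16) have volume at most
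$$L\,r_2^{-(N-2)}\Big(\frac{r_2}{r_1}\Big)^{N-1}\Big(\frac{r_1}{r_0}\Big)^{N}r_0^{N+1}=L\,r_0r_1r_2\le L\delta .$$
This proves (12) and the theorem. □

**COROLLARY.** *Under* (A), *for each $0<s<3/2$,*
$$P\big(\max_j\tilde\theta_j\ge\sqrt{s\log n}\big)=n^{-s/6+o(1)}.$$

For the lower bound, apply Theorem 1 with values of $s$ decreasing to the given one.

## 3. Performance of $\tilde t_n$

The contribution of an outlying atom to the regret is its probability multiplied by the fraction of observations it attracts. The exponent $\gamma$ arises from the position at which this product is largest.

**THEOREM 3.** *Under* (A), *the unconstrained rule satisfies*
$$R(\tilde t_n;G_n)-R(t_n^*;G_n)=n^{-\gamma+o(1)},\qquad\gamma=\frac{2+\sqrt7}6 .$$
*In particular, if all the means are equal, its average squared error risk is $n^{-\gamma+o(1)}$.*

**PROOF.** Put $D=\tilde t_n-t_n^*$. The regret is $EL_n+2EC_n$, where
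$$L_n=\frac1n\sum_iD(X_i)^2,\qquad C_n=\frac1n\sum_iD(X_i)\{t_n^*(X_i)-\theta_i\}.$$
By the first assertion of Lemma 3, events of probability $O(n^{-3})$ contribute $O(1/n)$ to these expectations. Let $q=2\gamma$, so that $1<q<2$ and $3q^2-4q-1=0$.

*Upper bound for $EL_n$.* For integers $M\le r\le A$, put
$$I_r=1\{\max|\tilde\theta_j|\ge r\},\qquad w_r=n^{-1/2}\sigma(r)+n^{-1},\qquad v_r(x)=w_re^{r|x|-r^2/2}.$$
Let $\mu_j(G,x)=\int\theta^je^{\theta x-\theta^2/2}\,dG(\theta)$. On $\Omega$, Lemma 1 and (8) give, for $j=0,1,2$ and $|x|\le2A$,
$$|\mu_j(\tilde G_n,x)-\mu_j(G_n,x)|\lesssim n^{-1/2}+\sum_rI_rv_r(x).\tag{18}$$
Both values of $\mu_0$ are $\gtrsim1$, because both distributions put at least half their mass on $[-M,M]$. The derivative of a posterior mean is the posterior variance, and both posteriors are supported on $[-A,A]$. Therefore
$$D(x)^2+D'(x)^2\lesssim H(x):=\frac1n+\sum_rI_r\min\{1,v_r(x)^2\},\qquad|x|\le2A.\tag{19}$$

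For $1\le p\le2$,
$$\epsilon_r:=\int\min(v_r,v_r^2)\,\phi\le\int v_r^p\,\phi\le2w_r^pe^{p(p-1)r^2/2}.\tag{20}$$
If $r\le\sqrt{3\ell/2}$, take $p=q$. Theorem 2 gives
$$\epsilon_rEI_r\le n^{-q/2+o(1)}\exp\{r^2(3q^2-4q-1)/6\}=n^{-\gamma+o(1)}.$$
For larger $r$, $EI_r\le n^{-1/4+o(1)}$ and $w_r\le2n^{-3/4}$, so $p=1$ gives $\epsilon_rEI_r\le n^{-1+o(1)}$. Hence
$$E\int H\phi\le\frac1n+\sum_r\epsilon_rEI_r\le n^{-\gamma+o(1)}.\tag{21}$$

The functions $\min(1,v_r^2)1_{[-2A,2A]}$ are nonrandom and bounded by 1. By Bernstein's inequality, their averages over the sample are $\lesssim\epsilon_r+1/n$ for all $r$, except with probability $O(n^{-3})$. With (19) and (21), this proves $EL_n\le n^{-\gamma+o(1)}$.

*The cross term.* For an interval $I$, let $m(I)=n^{-1}\sum_i1\{X_i\in I\}\{t_n^*(X_i)-\theta_i\}$. By the definition of $t_n^*$, $Em(I)=0$. Hence $Em(I)^2\le M^2n^{-1}\int_If_{G_n}$. Also
$$C_n=D(0)m(\mathbb R)+\int_0^\infty D'(x)\,m((x,\infty))\,dx-\int_{-\infty}^0D'(x)\,m((-\infty,x))\,dx.\tag{22}$$
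On $\Omega$, $|D(0)|\lesssim n^{-1/2}$ and the integrands vanish for $|x|>3\sqrt\ell$. Schwarz's inequality, (19) and (21) give
$$E|C_n|\lesssim\frac1n+n^{-1/2}\Big(E\int H\phi\Big)^{1/2}\le n^{-(1+\gamma)/2+o(1)}.$$
Since $\gamma<1$, this term is negligible.

*Lower bound for $EL_n$.* Apply Theorem 1 with $s=3/(2\sqrt7)$. For this value,
$$s\Big(q-\frac23\Big)=\frac12,\qquad \frac s6+\frac{q^2s}2=\gamma .$$
By (8), the mass beyond $qa$ is negligible in comparison with the mass supplied by Theorem 1. So, on the event of that theorem, $\tilde G_n[a_1,qa]\ge n^{-1/2-s/6-o(1)}$.

Fix a small $\eta>0$ and put $x_0=(q+\eta)a$. On the same event, for $x\ge x_0$,
$$\int_{[a_1,qa]}e^{\theta x-\theta^2/2}\,d\tilde G_n\ge n^{-1/2-s/6+(q+\eta)s-s/2-o(1)}=n^{\eta s-o(1)}.\tag{23}$$
For $\theta\le1$, $(1-\theta)e^{\theta x_0-\theta^2/2}\le Ce^{x_0}=n^{o(1)}$. It follows that $\tilde t_n(x_0)\ge1$. Since $\tilde t_n$ is nondecreasing and $t_n^*\le0$, $D\ge1$ on $[x_0,\infty)$.

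The expected number of observations beyond $x_0$ is $n^{1-(q+\eta)^2s/2+o(1)}$, a positive power of $n$ when $\eta$ is small. At least half this number occur, except with probability $O(n^{-3})$. Thus
$$EL_n\ge n^{-s/6-(q+\eta)^2s/2-o(1)}.$$
Letting $\eta\downarrow0$ completes the proof. □

The next result shows that Edelman's near-parametric bound for the density does not carry over from $L^2$ distance to Hellinger distance.

**COROLLARY 1.** *Under* (A),
$$E\int\big(f_{\tilde G_n}^{1/2}-f_{G_n}^{1/2}\big)^2=n^{-\gamma+o(1)}.$$

**PROOF.** Write $\tilde f$ and $f$ for the two densities. The integrand is at most $\min\{|\tilde f-f|,(\tilde f-f)^2/f\}$. On $\Omega$ and for $|x|\le2A$, (18) shows that this is $\lesssim\phi\{n^{-1}+\sum_rI_r\min(v_r,v_r^2)\}$. The remaining range is negligible, and (21) gives the upper bound.

On the event in (23), $\tilde f\ge4\phi$ and $f\le\phi$ on $[x_0,\infty)$. The integral is then at least $\Phi(-x_0)$, which gives the lower bound. □

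**COROLLARY 2.** *If the means are a random sample from a fixed, finitely supported $G$, then the average risk of $\tilde t_n$ exceeds the Bayes risk of $G$ by $n^{-\gamma+o(1)}$.*

**PROOF.** Condition (A) fails with exponentially small probability. The risk $R(t_n^*;G_n)$ is a smooth function of $(\pi_1,\dots,\pi_k)$ on the open simplex. By Taylor expansion, its expectation differs from the Bayes risk of $G$ by $O(1/n)$. Now apply Theorem 3 conditionally on the means. □

**COROLLARY 3.** *Under* (A), *for every $\eta>0$,*
$$P\Big(\frac1n\sum_i\{\tilde t_n(X_i)-t_n^*(X_i)\}^2\le n^{-1+\eta}\Big)\to1 .$$

**PROOF.** By Theorem 2, with probability tending to 1, $I_r=0$ for all $r^2\ge\eta\ell/2$. For the other $r$, (20) with $p=2$ gives $\epsilon_r\le8n^{-1+\eta/2}$. Apply (19) and Bernstein's inequality as before. □

For the same means, the constraint used in Theorem 3 of Edelman (1988) restores the rate he suggested. The argument is the moment method that Zhang and Volgushev (2026) use for maximum likelihood.

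**THEOREM 4.** *Assume* (A), *and restrict the $\tilde\theta_j$ to a fixed compact interval containing $c_1,\dots,c_k$. Then the regret is $O(1/n)$.*

**PROOF.** The true means are feasible, so $\|\tilde\Delta\|\le2\|b_n\|$. If $f(\theta)=\theta^je^{-\theta^2/4}$, Fourier transformation shows that $f'=\phi*g$ for some $g\in L^2$. Hence
$$\Big|\sqrt n\int f\,d(\tilde G_n-G_n)\Big|=\Big|\int g\tilde\Delta\Big|\le C\|b_n\|,\qquad j\le2k.$$
Apply the interpolation argument of Lemma 1, on the fixed interval, to the measure $e^{-\theta^2/4}d(\tilde G_n-G_n)$. It bounds the left side of (18) by $Cn^{-1/2}\|b_n\|e^{C|x|}$ for all $x$. A bound of the same form follows for $|D(x)|+|D'(x)|$.

Since $Eb_n(x)^4\le CF_{G_n}(x)\{1-F_{G_n}(x)\}$, Minkowski's inequality gives $E\|b_n\|^4=O(1)$. Schwarz's inequality now gives $EL_n=O(1/n)$ and, through (22), $E|C_n|=O(1/n)$. □

## 4. Discussion

By Theorem 3, the unconstrained rule cannot satisfy a regret bound $O(n^{-\beta})$ with $\beta>\gamma$ on any class containing a constant mean vector. This applies to the classes of bounded means and of means with bounded variance. The rate $1/n$ suggested in Section 4 of Edelman (1988) is therefore false for that rule by a power of $n$. His proved theorems are unaffected.

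Corollary 3 indicates why the loss is hard to detect by simulation. A typical sample has error $n^{-1+o(1)}$ or less. The larger expectation comes from samples of probability about $n^{-0.094}$, in which the fit places mass about $n^{-0.594}$ near $\sqrt{0.567\log n}$. That position is well inside the range of the observations, which extends to about $\sqrt{2\log n}$.

The finiteness in (A) is used in Lemma 1 and in the construction of the shift in Theorem 1. Whether $n^{-\gamma+o(1)}$ is also an upper bound for all bounded sequences of means is not settled here. The proof of Theorem 2 requires $o(\log n/\log\log n)$ fitted atoms, which should not be expected when $G_n$ approaches a distribution with a density.
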